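\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\op}[1]{\Vert#1\Vert_{\mathrm{op}}}
\newcommand{\Frob}[1]{\Vert#1\Vert_{\mathrm{F}}}
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{Detailed Balance and the Limits of Identifying an Unrestricted Gaussian Structural Equation Model from Known Error Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy, Roy and Ghosal showed that, when the error variances are known, the marginal covariance matrix of a Gaussian time series identifies a directed acyclic graph (DAG) among all linear structural equation models, cyclic ones included. We study how far this result extends beyond DAGs. Every model that is identifiable in this sense satisfies Kolmogorov's criterion: each directed cycle has the same weight as its reverse. In particular, DAGs are the only identifiable models without two-cycles. For stable models without negative two-cycles the criterion is also sufficient, and a single equation is identifiable exactly when no cycle that violates the criterion can be reached from its node. Under a stronger stability condition, all negative two-cycles of an identifiable model are covered by two nodes, and two is optimal. With just one such node, deciding identifiability is coNP-hard, and identifiable models cannot in general be estimated in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. We also treat unequal error spectra under weak coupling, and bound the concentration of the unrestricted posterior for priors with a common error spectrum and a density locally bounded above and below.
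\end{abstract}

\section{Introduction}

Linear structural equation models (SEMs) are a standard description of the causal relations among jointly observed variables. With Gaussian errors, many SEMs share one covariance matrix, so the causal structure can be learned only under further assumptions. A widely used assumption is that the error variances are equal, or known up to a common factor. \citet{peters2014} and \citet{loh2014} proved that this identifies a directed acyclic graph (DAG) within the class of DAGs.

\citet{roy2025} needed more. Their Bayesian method for stationary time series puts a prior on all coefficient matrices $W$ with zero diagonal, and maps the posterior samples to DAGs afterwards. The truth must therefore be distinguishable from cyclic competitors too. Their Lemma~1 shows that it is: if the variances are known and the true $W$ is acyclic, no other zero-diagonal matrix gives the same marginal distribution. This is unexpected. Known variances supply only $p$ restrictions for $p$ variables, whereas the usual order condition asks for $p(p-1)/2$ \citep{rubio2010}.

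Less is known when the truth has feedback. \citet[Appendix~A]{hutter2020} used a dimension count to show that equal variances do not identify a generic cyclic model. \citet{seyedi2026} described the equivalence class of an equal-variance structural vector autoregression through orthogonal transformations, and proposed choosing a sparse member. These results do not single out the exceptional models that are identifiable. Other work restricts the competitors. \citet{drton2023} gave conditions under which two graphs without two-cycles can be distinguished generically under equal variances. \citet{boushehrian2026} took the graph as known. They characterized the identifiable effects for non-Gaussian errors, and treated a single cycle for Gaussian errors with unknown variances. For a known graph with latent confounding, \citet{dorfler2024} proved that deciding identifiability at a given covariance matrix is $\forall\RR$-hard.

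This article keeps the competitors completely unrestricted, as in \citet{roy2025}, and asks which matrices can replace the DAG in their lemma. The answer is governed by the cycle condition that \citet{kolmogorov1936} found for reversible Markov chains. We call a directed cycle \emph{balanced} if the product of its coefficients equals the product along the reversed cycle. A DAG meets this condition because it has no cycles. A \emph{negative two-cycle} is a pair of variables that affect each other with opposite signs. Our contributions are the following, with identifiability referring to the marginal distribution and known variances.
\begin{enumerate}
\item In an identifiable model every cycle is balanced. For stable models without negative two-cycles, the converse holds, and we determine exactly which equations are identifiable. It follows that the identifiable matrices form a set with exactly $p-1$ more dimensions than the DAGs.
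\item If $I-W$ has positive principal minors, the negative two-cycles of an identifiable model can be covered by two nodes. An example shows that two may be needed.
\item One such node makes the problem intractable, even if $\op{W}\le0.03$. Deciding identifiability is coNP-hard. There is also an identifiable family that can be learned from polynomially many observations, but not in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
\item In fixed dimension, an unbalanced cycle prevents the unrestricted posterior from contracting, whatever the data. This holds for priors with a common error spectrum and a density locally bounded above and below.
\end{enumerate}

Several ingredients are borrowed. The sufficiency proof extends the node-by-node elimination of \citet{roy2025} to strong components. It uses the extremal property of the symmetric square root \citep{fan1955}, whose weighted form underlies the identification scheme of \citet{francis2025}. The link between cycle products and diagonal symmetrization is classical \citep{kolmogorov1936,parter1962}. The hardness proof uses a trace inequality for rotations \citep{horn1954} and the known idea of encoding integer equations as the recovery of signs from magnitudes \citep{fickus2014}.

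Section~\ref{sec:model} sets up the model and gives the characterization. Section~\ref{sec:negative} deals with negative two-cycles and Section~\ref{sec:posterior} with the posterior distribution. All proofs are in the Appendix.

\section{Incorporating feedback through balanced cycles}
\label{sec:model}

Let the $p$-dimensional time series $Y_t$ satisfy
\begin{equation}
Y_t-WY_t=D^{1/2}Z_t .
\label{eq:sem}
\end{equation}
Here $W=(w_{ij})$ has zero diagonal, $I-W$ is invertible, and $D$ is a known positive diagonal matrix. The components of $Z_t$ are independent, centered, stationary Gaussian series with unit variances and spectral densities $f_1,\ldots,f_p$. The marginal precision matrix is
\[
\Omega(W)=(I-W)\trans D^{-1}(I-W).
\]
The \emph{identified set} $\cI(W)$ consists of all zero-diagonal $W'$ with $\Omega(W')=\Omega(W)$. We call $W$ \emph{identifiable} if $\cI(W)=\{W\}$. We call the $i$th equation identifiable if all members of $\cI(W)$ have the same $i$th row. When $f_1=\cdots=f_p$, all members of $\cI(W)$ generate the same law for the whole process. Our notion is therefore the same as identifiability from the process for every choice of the true spectral densities.

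The graph of $W$ has an edge $j\to i$ when $w_{ij}\ne0$. A directed cycle $i_1\to i_2\to\cdots\to i_k\to i_1$ on distinct nodes is \emph{balanced} if
\begin{equation}
w_{i_2i_1}w_{i_3i_2}\cdots w_{i_1i_k}=w_{i_1i_2}w_{i_2i_3}\cdots w_{i_ki_1}.
\label{eq:balance}
\end{equation}
Two-cycles are always balanced. We call $W$ balanced if all its directed cycles are. By Lemma~\ref{lem:multipliers} and its proof, this can be checked in polynomial time using a spanning tree of each strong component. Define
\[
R=\{i:\ \text{some directed path, possibly of length zero, leads from $i$ to an unbalanced cycle}\},
\]
and let $r=|R|$. Either $r=0$, which means that $W$ is balanced, or $r\ge3$.

\medskip
\noindent\underline{Conditions on the true coefficient matrix:}
\begin{description}
\item[(A1)] Stability: $W$ has no real eigenvalue in $[1,\infty)$.
\item[(A2)] No negative two-cycles: $w_{ij}w_{ji}\ge0$ for all $i,j$.
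\end{description}
Condition (A1) holds if the spectral radius of $W$ is less than one. Condition (A2) allows negative coefficients, and also longer cycles of negative weight. Every DAG satisfies both conditions. Neither is imposed on the competitors $W'$.

\begin{theorem}
\label{thm:main}
In model \eqref{eq:sem} with $D$ known, the following hold.
\begin{itemize}
\item[\rm(i)] If $W$ is identifiable, then $W$ is balanced.
\item[\rm(ii)] Under {\rm(A1)--(A2)}, the $i$th equation is identifiable if and only if $i\notin R$. In particular, $W$ is identifiable if and only if it is balanced.
\item[\rm(iii)] Under {\rm(A1)--(A2)}, if $r\ge3$, then near $W$ the set $\cI(W)$ is a smooth manifold of dimension $r(r-3)/2$.
\end{itemize}
\end{theorem}

The theorem has no genericity assumption. It shows that an unbalanced cycle destroys the identifiability of every equation upstream of it, while the equations that are only downstream of it are unaffected. If $r=3$, the model is locally but not globally identifiable. If $r\ge4$, there are equivalent models arbitrarily close to $W$. It then does not help to confine the competitors to a well-conditioned neighborhood of the truth.

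Neither condition can be dropped from (ii). Take $D=I$. The $3\times3$ matrix with all off-diagonal entries equal to $2$ is balanced and violates only (A1). It has $\Omega=9I$, which is unchanged if the first row and column of $W$ change sign. A $2\times2$ matrix with $w_{12}=-w_{21}\neq0$ is balanced and violates only (A2), and it is equivalent to its transpose.

The new identifiable models include familiar ones. Let $(g_{ij})$ be a symmetric nonnegative matrix with zero diagonal and positive row sums, and put $w_{ij}=\rho_ig_{ij}/\sum_kg_{ik}$ with $0<\rho_i<1$. This is a spatial autoregression, or peer effects model, on an undirected network. It is balanced and satisfies (A1)--(A2). Hence it is identifiable without any knowledge of the network or of its symmetry.

\begin{cor}
\label{cor:main}
In model \eqref{eq:sem}, the following hold.
\begin{itemize}
\item[\rm(i)] A matrix $W$ without two-cycles is identifiable if and only if its graph is a DAG.
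\item[\rm(ii)] The identifiable matrices form a semialgebraic set of dimension $\binom p2+p-1$.
\item[\rm(iii)] Let $W$ and $W'$ both be balanced and satisfy {\rm(A1)--(A2)}. If $(W,D)$ and $(W',\sigma^2D)$ give the same precision matrix, then $\sigma^2=1$ and $W'=W$.
\end{itemize}
\end{cor}

Part (i) says that Lemma~1 of \citet{roy2025} cannot be extended to a single further model without two-cycles. In (ii), the dimension should be compared with $\binom p2$ for DAGs and $2\binom p2$ for the unrestricted model. Part (iii) extends the theorem of \citet{peters2014}, in which the common scale is unknown, to the larger class.

\subsection{Extension to unequal spectral densities}

When the spectral densities differ, the process carries more information than its marginal distribution. Partition the nodes into \emph{spectral classes}, putting $i$ and $j$ together if $f_i=f_j$ almost everywhere. An equation is \emph{identifiable from the process} if it is the same in all models \eqref{eq:sem} that have the given $D$ and generate the same law of $(Y_t)$. The spectral densities of the competing models are arbitrary.

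\begin{cor}
\label{cor:spectra}
Suppose that $\op{D^{-1/2}WD^{1/2}}<1$ and that no spectral class contains a negative two-cycle. Then the $i$th equation is identifiable from the process if and only if, in the subgraph induced by the class of $i$, no unbalanced cycle can be reached from $i$.
\end{cor}

Suppose in addition that the graph has no two-cycles. Then $W$ is identifiable from the process exactly when every class induces a DAG. The smallest number of distinct spectral densities that can identify $W$ is thus the dichromatic number of its graph \citep{neumann1982}. For a directed cycle of any length $k\geq3$, this number is two.

\section{Negative two-cycles and a computational lower bound}
\label{sec:negative}

We now drop (A2). Balance is still necessary by Theorem~\ref{thm:main}(i). The next result shows that (A2) is necessary as well, apart from two nodes. We use a form of stability that passes to submodels.
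\begin{description}
\item[(A3)] All principal minors of $I-W$ are positive.
\end{description}
This implies (A1) for every principal submatrix of $W$. It holds if $\op W<1$, or if the matrix $(|w_{ij}|)$ has spectral radius less than one.

\begin{theorem}
\label{thm:two}
Let $W$ be identifiable and satisfy {\rm(A3)}. Then all its negative two-cycles lie in one strong component, and some set of at most two nodes meets all of them. Moreover, there is an identifiable $4\times4$ matrix that satisfies {\rm(A3)} and has two disjoint negative two-cycles.
\end{theorem}

Under (A3), every identifiable model therefore becomes one of the identifiable models of Theorem~\ref{thm:main}(ii) after at most two nodes are deleted. One might hope to finish the classification by analyzing those nodes. Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable criterion does this, even for one node.

Let $\mathcal W$ be the class of balanced rational matrices $W$, of any size, with $\op W\le0.03$ and with all negative two-cycles passing through a single node.

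\begin{theorem}
\label{thm:hard}
Let $D=I$.
\begin{itemize}
\item[\rm(i)] Deciding whether a given $W\in\mathcal W$ is identifiable is coNP-hard.
\item[\rm(ii)] There is a family $\mathcal H\subset\mathcal W$ of identifiable matrices with the following two properties.
\begin{itemize}
\item[\rm(a)] Some estimator recovers every $W\in\mathcal H$ exactly, with probability at least $2/3$, from $p^{O(1)}$ independent observations.
\item[\rm(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm with input $\Omega(W)$ estimates all entries of $W$ to within $0.01$, with probability at least $2/3$, for every $W\in\mathcal H$.
\end{itemize}
\end{itemize}
\end{theorem}

The algorithm in (b) receives the exact precision matrix, whose eigenvalues lie in $[0.97^2,1.03^2]$. The difficulty is thus due neither to sampling error nor to a nearly singular covariance matrix. It applies in particular to any polynomial-time procedure that simulates data from $\Omega$, runs a posterior sampler and applies an immersion map.

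\section{Posterior contraction}
\label{sec:posterior}

We turn to the unrestricted posterior $\Pi(\cdot\mid Y)$ given $Y=(Y_1,\ldots,Y_T)$. It may be based on the exact Gaussian likelihood or on the Whittle likelihood. The dimension $p$ is fixed, $D$ is known, and $R$ and $r$ refer to the true matrix $W_0$.

\medskip
\noindent\underline{Conditions on the prior distribution:}
\begin{description}
\item[(P1)] The off-diagonal entries of $W$ have a Lebesgue density that lies between two positive constants on a neighborhood of $\cI(W_0)$.
\item[(P2)] The errors have a common spectral density $f$, which is a priori independent of $W$.
\end{description}

\begin{theorem}
\label{thm:posterior}
Let $W_0$ satisfy {\rm(A1)--(A2)}.
\begin{itemize}
\item[\rm(i)] Any posterior that is consistent for $\Omega(W_0)$ is consistent for every row $i\notin R$ of $W_0$.
\item[\rm(ii)] Suppose that $W_0$ is not balanced and that {\rm(P1)--(P2)} hold. Then there are $c,C,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, all $T$, and all $Y$ for which the posterior is defined,
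\[
\Pi\bigl(\Frob{W-W_0}\le\epsilon\mid Y\bigr)\le\min\bigl\{1-c,\ C\epsilon^{r(r-3)/2}\bigr\}.
\]
\end{itemize}
\end{theorem}

Part (ii) says more than non-identifiability, since a posterior could in principle concentrate on one point of the identified set. The upper bound in (P1) excludes the horseshoe prior at a sparse $W_0$. For arbitrary priors and immersion maps a weaker statement remains. If the true spectral densities are equal, all points of $\cI(W_0)$ generate the same data, so a procedure can be consistent at no more than one of them.

\section{Discussion}

Known error variances identify a DAG among all SEMs because a DAG satisfies detailed balance. For stable models without negative two-cycles, this property is exactly what is needed. Under (A3), any further identifiable model differs from these only at two nodes, and recognizing such models is intractable.

Some questions remain. We have not determined whether the decision problem in Theorem~\ref{thm:hard} belongs to coNP. Corollary~\ref{cor:spectra} uses a norm bound, without which a competitor may assign the nodes to different spectral classes. Finally, our results concern consistency, and they give no contraction rates for the balanced models.

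\section*{Appendix}

We write $\diag(M)$ for the vector of diagonal entries of $M$, and $\Diag(\lambda)$ for the diagonal matrix with diagonal $\lambda$. Put
\[
A=D^{-1/2}(I-W)D^{1/2}.
\]
This matrix has unit diagonal and the same eigenvalues and principal minors as $I-W$. Its off-diagonal entries define the same graph, balanced cycles and negative two-cycles as those of $W$. For any $n\times n$ matrix $A$ with unit diagonal, define
\[
\cF(A)=\{Q\in O(n):\diag(QA)=\mathbf 1\}.
\]
Since $A\trans A=D^{1/2}\Omega(W)D^{1/2}$, the map $Q\mapsto I-D^{1/2}QAD^{-1/2}$ is a bijection from $\cF(A)$ onto $\cI(W)$. The $i$th equation is identifiable exactly when $e_i\trans Q=e_i\trans$ for all $Q\in\cF(A)$.

For a set of nodes $C$ and an orthogonal matrix $Q'$ indexed by $C$, direct multiplication gives
\begin{equation}
Q'\oplus I\in\cF(A)\iff Q'\in\cF(A_{CC}).
\label{eq:hereditary}
\end{equation}
We call $C$ \emph{closed} if no edge leaves it, that is, if $a_{ij}=0$ for $j\in C$ and $i\notin C$. The derivative of $Q\mapsto\diag(QA)$ at $I$ is the linear map $J_A(K)=\diag(KA)$ on skew-symmetric matrices $K$. Finally, let
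\[
\cL(A)=\{\lambda\in\RR^n: A\Diag(\lambda)\text{ is symmetric}\}
=\{\lambda: a_{ij}\lambda_j=a_{ji}\lambda_i\text{ for all }i,j\}.
\]
In Lemmas~\ref{lem:peel}--\ref{lem:second}, $A$ is any $n\times n$ matrix with unit diagonal, not necessarily invertible.

\begin{lem}[Eliminating a closed set]
\label{lem:peel}
Let $C$ be closed, and let $S=A_{CC}\Diag(\lambda)$ be symmetric and positive definite for a vector $\lambda$ with positive entries. If $Q$ is orthogonal and $(QA)_{jj}\ge1$ for all $j\in C$, then $Qe_j=Q\trans e_j=e_j$ for all $j\in C$.
\end{lem}

\begin{proof}
The columns of $A$ indexed by $C$ vanish outside $C$. Hence
\[
\tr(Q_{CC}S)=\sum_{j\in C}\lambda_j(QA)_{jj}\ge\sum_{j\in C}\lambda_j=\tr S .
\]
Let $u_k$ be orthonormal eigenvectors of $S$, extended by zeros, with eigenvalues $\mu_k>0$. The inequality reads $\sum_k\mu_k(u_k\trans Qu_k-1)\ge0$. Since $u_k\trans Qu_k\le1$, equality holds for each $k$, so $Qu_k=u_k$. The $u_k$ span the coordinates in $C$, and $Qe_j=e_j$ implies $Q\trans e_j=e_j$.
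\end{proof}

\begin{lem}[Balance and the derivative]
\label{lem:multipliers}
The space $\cL(A)$ has the following properties.
\begin{itemize}
\item[\rm(i)] It is the orthogonal complement of the range of $J_A$.
\item[\rm(ii)] The support of any $\lambda\in\cL(A)$ is closed and contains no unbalanced cycle.
\item[\rm(iii)] If $A$ is balanced and its graph is strongly connected, then every edge is reciprocated and $\cL(A)$ is spanned by one vector $\lambda$ without zero entries. For adjacent nodes, $\lambda_i\lambda_j$ has the sign of $a_{ij}a_{ji}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We have $\lambda\trans J_A(K)=\tr\{KA\Diag(\lambda)\}$. This vanishes for all skew-symmetric $K$ exactly when $A\Diag(\lambda)$ is symmetric.

(ii) If $\lambda_j\ne0=\lambda_i$, then $a_{ij}\lambda_j=a_{ji}\lambda_i$ forces $a_{ij}=0$. For a cycle inside the support, multiply the relations
\begin{equation}
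a_{i_{l+1}i_l}\lambda_{i_l}=a_{i_li_{l+1}}\lambda_{i_{l+1}},\qquad l=1,\ldots,k,\quad i_{k+1}=i_1,
\label{eq:detailed}
\end{equation}
and cancel $\prod_l\lambda_{i_l}$. This gives \eqref{eq:balance}.

(iii) Each edge lies on a directed cycle. The reversed cycle has the same nonzero weight, so the edge is reciprocated. Choose a spanning tree, put $\lambda_1=1$, and define the other entries by $a_{ij}\lambda_j=a_{ji}\lambda_i$ along the tree. They are nonzero. Any other adjacent pair closes a cycle with the tree. On that cycle all but one of the relations \eqref{eq:detailed} hold by construction, and their product holds by balance. All factors are nonzero, so the remaining relation holds too. Thus $\lambda\in\cL(A)$. The tree relations determine every element of $\cL(A)$ from its first entry. The sign claim follows from $a_{ij}\lambda_j=a_{ji}\lambda_i$.
\end{proof}

\begin{lem}[A second solution from an unbalanced cycle]
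\label{lem:first}
Suppose that an unbalanced cycle can be reached from every node. Then $J_A$ is onto, and near $I$ the set $\cF(A)$ is a manifold of dimension $n(n-3)/2$ with tangent space $\ker J_A$ at $I$. Moreover, $\cF(A)$ contains a matrix $Q\ne I$ with $\det Q=1$.
\end{lem}

\begin{proof}
Every nonempty closed set contains an unbalanced cycle. By Lemma~\ref{lem:multipliers}, $\cL(A)=\{0\}$ and $J_A$ is onto. The implicit function theorem gives the manifold, of dimension $n(n-1)/2-n$. This proves the last claim for $n\ge4$.

The remaining case is $n=3$. Consider $g:SO(3)\to\RR^3$, $g(Q)=\diag(QA)$. For a smooth map from a compact manifold without boundary to a connected manifold of the same dimension, the number of preimages has the same parity at all regular values \citep[Section~4]{milnor1965}. Here that number is even, since $g$ is not onto. If $I$ were the only preimage of $\mathbf 1$, then $\mathbf 1$ would be a regular value with one preimage, a contradiction.
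\end{proof}

The next lemma is a case of the second-order implicit function theorem for abnormal points \citep{avakov1985}. We include the short proof.

\begin{lem}[A second solution at a singular point]
\label{lem:second}
Let $\lambda^{(1)},\ldots,\lambda^{(m)}$, $m\ge1$, be a basis of $\cL(A)$. Define $q:\ker J_A\to\RR^m$ by
\[
q_l(K)=\tr\{K\trans A\Diag(\lambda^{(l)})K\}.
\]
If $q$ has a zero $K_0$ at which its derivative is onto, then $\cF(A)\ne\{I\}$. In particular, this is so if $m=1$ and $q$ takes both signs.
\end{lem}

\begin{proof}
For $K\in\ker J_A$ and skew-symmetric $L$, put
\[
\Phi(t,K,L)=t^{-2}\diag\bigl[\{\exp(tK+t^2L)-I\}A\bigr].
\]
Since $J_A(K)=0$, this extends analytically to $t=0$, with
\[
\Phi(0,K,L)=J_A(L)+\tfrac12\diag(K^2A).
\]
The inner product of this vector with $\lambda^{(l)}$ is $-q_l(K)/2$. By Lemma~\ref{lem:multipliers}(i), there is thus an $L_0$ with $\Phi(0,K_0,L_0)=0$. At that point, the derivative in $L$ covers the range of $J_A$, and the derivative in $K$ covers the quotient of $\RR^n$ by that range. The implicit function theorem gives $(K_t,L_t)\to(K_0,L_0)$ with $\Phi(t,K_t,L_t)=0$ for small $t$. We have $K_0\ne0$, because the derivative of $q$ vanishes at $0$. So $\exp(tK_t+t^2L_t)\in\cF(A)\setminus\{I\}$ for small $t\ne0$.

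If $m=1$ and $q$ takes both signs, then $q$ has signature $(1,1)$ on some plane. Any nonzero root of $q$ in that plane serves as $K_0$.
\end{proof}

\begin{lem}[Encoding equations in signs]
\label{lem:encode}
Let $D=I$, and let $Gx=b$ be a system of integer linear equations in $n$ unknowns. In polynomial time one can compute a rational positive definite matrix $\Omega$, indexed by $0,\ldots,n$, with the following property. The zero-diagonal matrices $W$ with $\Omega(W)=\Omega$ are in bijection with the solutions $x\in\{-1,1\}^n$. The matrix $W(x)$ can be computed from $(G,b,x)$ in polynomial time, belongs to $\mathcal W$, and satisfies $x_1w_{10}(x)>0.019$.
\end{lem}

\begin{proof}
Put $p=n+1$, $k_0=1$, $k_1=100$, and $k_i=100n$ for $i\ge2$. For $x\in\{-1,1\}^n$ define the unit vector
\[
v(x)=\nu\,(1,x_1/k_1,\ldots,x_n/k_n)\trans,\qquad \nu=\Bigl(\sum_{i=0}^nk_i^{-2}\Bigr)^{-1/2}.
\]
Then $\tau=1-\nu^2\le2\cdot10^{-4}$. Let $M=\bigl(-b,\ G\Diag(k_1,\ldots,k_n)\bigr)$, so that $Mv(x)=\nu(Gx-b)$. Put
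\[
N=\frac{10^{-4}}{1+\Frob M^2}\,M\trans M,\qquad H=I+N,\qquad s_i=H_{ii}-2\nu^2/k_i^2 .
\]
The matrix $N$ is positive semidefinite with $\tr N\le10^{-4}$. The number $s_0=-1+2\tau+N_{00}$ is negative, the other $s_i$ are positive, and every $|s_i|$ is within $5\cdot10^{-4}$ of $1$. Also
\begin{equation}
\sum_is_i=\tr H-2,\qquad \sum_i|s_i|\ge p-4\tau-\tr N .
\label{eq:sums}
\end{equation}
With $E=\Diag(-1,1,\ldots,1)$ and $\Delta=\Diag(|s_0|,\ldots,|s_n|)$, define
\[
\Omega=\Delta^{-1}H^2\Delta^{-1}.
\]
This matrix does not depend on $x$. A matrix $A$ has unit diagonal and $A\trans A=\Omega$ exactly when $X=EA\Delta$ satisfies
\begin{equation}
X=PH\ \text{ for an orthogonal }P,\qquad \diag(X)=s.
\label{eq:X}
\end{equation}
We claim that the solutions of \eqref{eq:X} are the matrices $X(x)=H-2v(x)v(x)\trans$ with $Gx=b$.

If $Gx=b$, then $v=v(x)$ satisfies $Hv=v$. So $X(x)=(I-2vv\trans)H$, and its diagonal is $s$.

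For the converse we use the following fact. An orthogonal $p\times p$ matrix with determinant $-1$ has $-1$ as an eigenvalue. Its trace is therefore at most $p-2$, with equality only for a reflection $I-2uu\trans$, $\Vert u\Vert=1$.

Let $X=PH$ satisfy \eqref{eq:X}. If $\det P=1$, the fact applies to $EP$ and gives
\[
\sum_i|s_i|=\tr(EP)+\tr(EPN)\le p-2+\tr N .
\]
This contradicts \eqref{eq:sums}, because $4\tau+2\tr N<2$. Hence $\det P=-1$. By \eqref{eq:sums},
\[
2=\tr(H-X)=\tr(I-P)+\tr\{(I-P)N\}.
\]
The first term is at least $2$. The second is nonnegative, because $N$ and the symmetric part of $I-P$ are positive semidefinite. Therefore $P=I-2uu\trans$ with $u\trans Nu=0$. It follows that $Mu=0$ and $X=H-2uu\trans$. The condition on the diagonal gives $u_i^2=\nu^2/k_i^2$. Choosing the sign of $u$ so that $u_0>0$, we get $u=v(x)$ for some $x$, and $Mu=0$ means $Gx=b$. This proves the claim. Distinct $x$ give distinct matrices $X(x)$, as column $0$ shows.

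It remains to check the properties of $W(x)=I-EX(x)\Delta^{-1}$. Its off-diagonal entries are those of a symmetric matrix multiplied by row and column factors, so it is balanced. For $i\neq j$, the product $w_{ij}w_{ji}=E_{ii}E_{jj}X_{ij}^2/|s_is_j|$ can be negative only if $0\in\{i,j\}$. Since $E=I-2e_0e_0\trans$ and $\op{vv\trans-e_0e_0\trans}=\sqrt\tau$,
\[
\op{W(x)}\le\bigl(\op{\Delta-I}+\op{X(x)-E}\bigr)\op{\Delta^{-1}}
\le\frac{5\cdot10^{-4}+2\sqrt\tau+10^{-4}}{1-5\cdot10^{-4}}<0.03 .
\]
Finally, $x_1w_{10}=(2\nu^2/100-x_1N_{10})/|s_0|>0.019$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $C$ be the node set of an unbalanced cycle. Lemma~\ref{lem:first} applies to $A_{CC}$, so $\cF(A)\ne\{I\}$ by \eqref{eq:hereditary}.

For (ii) and (iii), we first eliminate the nodes outside $R$. They form a closed set, which is a union of balanced strong components. List these as $C_1,\ldots,C_k$, so that edges leaving a component enter only earlier ones. Fix $C=C_l$. By Lemma~\ref{lem:multipliers}(iii) and (A2), $S=A_{CC}\Lambda$ is symmetric for a positive diagonal matrix $\Lambda$. Then $A_{CC}$ is similar to $\Lambda^{-1/2}S\Lambda^{-1/2}$, so its eigenvalues are real. They are eigenvalues of the block triangular matrix $A$, so they are positive by (A1). Hence $S$ is positive definite.

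Apply Lemma~\ref{lem:peel} to $C_1$, delete these rows and columns from $Q$ and $A$, and continue with $C_2,\ldots,C_k$. We obtain
\begin{equation}
Q\in O(p),\quad\diag(QA)\ge\mathbf 1\quad\Longrightarrow\quad Q=Q_{RR}\oplus I .
\label{eq:peeled}
\end{equation}
So the equations outside $R$ are identifiable. This completes the proof if $R$ is empty.

Otherwise put $B=A_{RR}$. By \eqref{eq:hereditary} and \eqref{eq:peeled}, $\cF(A)=\{Q'\oplus I:Q'\in\cF(B)\}$. A path to an unbalanced cycle stays in $R$, so Lemma~\ref{lem:first} applies to $B$. This proves (iii).

It remains to show that no equation $i\in R$ is identifiable. Suppose that one is, and let $B'$ be $B$ with node $i$ deleted. Every element of $\cF(B)$ then has the form $1\oplus Q'$ with $Q'\in\cF(B')$. By Lemma~\ref{lem:first}, some such $Q'\ne I$ has determinant one. Moreover, each $K\in\ker J_B$ is the velocity of a curve in $\cF(B)$. So its $i$th row and column vanish, and the remaining block lies in $\ker J_{B'}$. Therefore
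\[
\operatorname{rank}J_{B'}\le\frac{(r-1)(r-2)}2-\frac{r(r-3)}2=1 .
\]
For distinct nodes $j,k$ of $B'$,
\begin{equation}
J_{B'}(e_je_k\trans-e_ke_j\trans)=a_{kj}e_j-a_{jk}e_k .
\label{eq:pair}
\end{equation}
The support of this vector is the set of tails of the edges between $j$ and $k$. All nonzero vectors \eqref{eq:pair} are parallel, so they have the same support. This leaves two cases.

In the first case, all edges of $B'$, if there are any, leave the same node. The graph is then a DAG, and Lemma~\ref{lem:peel}, applied one node at a time, gives $Q'=I$.

In the second case, the only edges of $B'$ form one two-cycle on $\{j,k\}$. Lemma~\ref{lem:peel} eliminates the other nodes. So $Q'$ is a rotation in the $(j,k)$-plane, through an angle $\theta$ with
\[
\cos\theta+a_{kj}\sin\theta=1=\cos\theta-a_{jk}\sin\theta .
\]
By (A2), $a_{jk}+a_{kj}\ne0$. Hence $\sin\theta=0$ and $\cos\theta=1$. Both cases contradict $Q'\ne I$.
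\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Without two-cycles, the reverse of any directed cycle has weight zero. Balance then means acyclicity, and a DAG satisfies (A1)--(A2).

(ii) The set is semialgebraic by quantifier elimination. If $W$ is identifiable, then $A$ is block triangular and, by Lemma~\ref{lem:multipliers}(iii), each diagonal block has the form $S\Diag(\diag S)^{-1}$ with $S$ symmetric. This form is invariant under scaling of $S$, so a block of size $n$ has at most $\binom n2+n-1$ parameters. Adding the entries on one side of the diagonal blocks gives at most $\binom p2+p-k$ parameters when there are $k$ blocks. There are finitely many block structures, so the upper bound follows.

For the lower bound, let $S$ range over the positive definite $p\times p$ matrices with $S_{11}=1$ and no zero entries. The matrices $A=S\Diag(\diag S)^{-1}$ are distinct by Lemma~\ref{lem:multipliers}(iii). They are balanced and satisfy (A1)--(A2), so they are identifiable.

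(iii) By symmetry we may assume $0<\sigma\le1$. Equality of the precision matrices gives $A'=\sigma QA$ with $Q$ orthogonal, so $\diag(QA)=\sigma^{-1}\mathbf 1\ge\mathbf 1$. By \eqref{eq:peeled} with $R$ empty, $Q=I$. Hence $\sigma=1$ and $A'=A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectra}]
The first step is the usual argument of second-order source separation \citep{belouchrani1997}. A competitor with the same law has $A'=QA$ with $Q\in\cF(A)$, and its error process is $QZ_t$. The spectral matrix $Q\Diag(f_1,\ldots,f_p)Q\trans$ must be diagonal almost everywhere, say with entries $f_i'$. Then $q_{ij}(f_j-f_i')=0$, so each row of $Q$ is supported on a single class.

If $q_{ii}=0$, then $1=(QA)_{ii}=\{Q(A-I)\}_{ii}\le\op{A-I}<1$, which is impossible. So row $i$ is supported on the class of $i$. Thus $Q$ is block diagonal, with a block in $\cF(A_{CC})$ for each class $C$. Conversely, every such $Q$ lies in $\cF(A)$ and preserves the law of $(Z_t)$. Each block $A_{CC}$ satisfies (A1)--(A2), so Theorem~\ref{thm:main}(ii) applies to it.
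\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The matrix $A$ is balanced by Theorem~\ref{thm:main}(i). By \eqref{eq:hereditary}, $\cF(A_{CC})=\{I\}$ for every set $C$.

\emph{Step 1: only one strong component has negative two-cycles.} Suppose that $\{1,2\}$ and $\{3,4\}$ are negative two-cycles in different components. We may assume that there is no edge from the first pair to the second, and pass to the principal submatrix
\[
\tilde A=\begin{pmatrix}A_1&B\\0&A_2\end{pmatrix}.
\]
The matrices $S_1=A_1\Diag(a_{12},a_{21})$ and $S_2=A_2\Diag(a_{34},a_{43})$ are symmetric. Each has diagonal entries of opposite signs, and hence signature $(1,1)$. For a $2\times2$ matrix $X$ and a skew-symmetric $K_2$, the matrix
\[
K=\begin{pmatrix}0&X\\-X\trans&K_2\end{pmatrix}
\]
lies in $\ker J_{\tilde A}$ exactly when $\diag(K_2A_2)=\diag(X\trans B)$.

Suppose that $B\ne0$. Then every $\lambda\in\cL(\tilde A)$ has $\lambda_3=\lambda_4=0$. So in Lemma~\ref{lem:second} we have $m=1$ and $q(K)=\tr(X\trans S_1X)$, a form of signature $(2,2)$ in $X$. The vectors $\diag(K_2A_2)$ fill a line in $\RR^2$. Hence the $X$ for which a suitable $K_2$ exists form a subspace of codimension at most one, on which $q$ takes both signs.

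Suppose that $B=0$. Then $m=2$, every $X$ is allowed with $K_2=0$, and
\[
q(K)=\bigl(\tr(X\trans S_1X),\ \tr(XS_2X\trans)\bigr).
\]
Choose nonzero $u,v$ with $u\trans S_1u=v\trans S_2v=0$, and put $X=uv\trans$. Then $q(K)=0$. The two gradients in $X$, namely $2S_1uv\trans$ and $2uv\trans S_2$, are nonzero and orthogonal.

In both cases Lemma~\ref{lem:second} gives $\cF(\tilde A)\ne\{I\}$, a contradiction.

\emph{Step 2: two nodes suffice.} Let $C$ be the component that contains negative two-cycles, and let $\lambda$ span $\cL(A_{CC})$. By Lemma~\ref{lem:multipliers}(iii), each negative two-cycle joins a node with $\lambda_i>0$ to a node with $\lambda_i<0$. It is enough to show that one of these two sets has at most two nodes.

Let $V$ consist of three nodes with $\lambda_i>0$. The symmetric matrix $A_{VV}\Diag(\lambda_V)$ has positive principal minors by (A3), so it is positive definite. Since $\lambda_V\in\cL(A_{VV})$, the map $J_{A_{VV}}$ between three-dimensional spaces is not onto. So its kernel contains some $K\neq0$. Extended by zeros, $K$ lies in $\ker J_{A_{CC}}$ and has $q(K)>0$. In the same way, three nodes with $\lambda_i<0$ give a $K$ with $q(K)<0$. By Lemma~\ref{lem:second}, the two cannot both occur.

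\emph{Step 3: the example.} For $0\le\epsilon\le1$, let $A_\epsilon$ have unit diagonal and
\[
a_{13}=a_{24}=a_{34}=a_{43}=\tfrac14,\qquad a_{31}=a_{42}=-\tfrac\epsilon4,
\]
with all other entries zero. Then $\op{A_\epsilon-I}\le1/2$, so (A3) holds. For $\epsilon>0$, the pairs $\{1,3\}$ and $\{2,4\}$ are negative two-cycles. The matrix $S_\epsilon=A_\epsilon\Diag(1,1,-\epsilon,-\epsilon)$ is symmetric, and $S_0=\Diag(1,1,0,0)$. Theorem~\ref{thm:main}(ii) gives $\cF(A_0)=\{I\}$. We show that $\cF(A_\epsilon)=\{I\}$ for all small $\epsilon$.

If not, there are $\epsilon_n\to0$ and $Q_n\in\cF(A_{\epsilon_n})\setminus\{I\}$. By compactness, $Q_n\to I$. Along a subsequence, $K_n=(Q_n-I)/\Frob{Q_n-I}$ converges to a skew-symmetric $K\ne0$. We have $\diag(K_nA_{\epsilon_n})=0$, and consequently
\[
\tr\{(Q_n-I)S_{\epsilon_n}(Q_n-I)\trans\}=-2\tr\{(Q_n-I)S_{\epsilon_n}\}=0 .
\]
In the limit, $J_{A_0}(K)=0$ and $\tr(KS_0K\trans)=0$. The second equation says that $Ke_1=Ke_2=0$, so $K$ is a nonzero multiple of $e_3e_4\trans-e_4e_3\trans$. But $J_{A_0}$ maps this matrix to $(e_3-e_4)/4\ne0$, a contradiction.
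\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first turn a formula in conjunctive normal form into a system $Gx=b$. For a clause with $\ell\geq1$ distinct literals, introduce new bits $y_0,\ldots,y_{\lfloor\log_2\ell\rfloor}$, and require the number of true literals to equal $1+\sum_h2^hy_h$. This is a linear equation in bits. The new bits can be chosen in exactly one way if the clause is satisfied, and in no way otherwise. Now write each bit as $(1+x_i)/2$ and clear denominators. The solutions $x\in\{-1,1\}^n$ are in bijection with the satisfying assignments. There are at most $n$ equations, and their coefficients are $O(n)$.

(i) Given a formula $\varphi$ in variables $z_i$, add a variable $y$. Replace each clause $\kappa$ by $y\vee\kappa$, and add the clauses $\neg y\vee z_i$. The all-true assignment satisfies the new formula, and another assignment does so exactly when $\varphi$ is satisfiable. Let $x$ correspond to the all-true assignment. By Lemma~\ref{lem:encode}, $W(x)\in\mathcal W$ is computable in polynomial time, and it is identifiable exactly when $\varphi$ is unsatisfiable.

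(ii) Let $\mathcal H$ consist of the matrices $W(x)$ obtained from formulas with exactly one satisfying assignment, with the unknowns in any order. They are identifiable by Lemma~\ref{lem:encode}.

For (a), the construction shows that each entry of $\Omega$ is a fraction with denominator at most $p^c$, for an absolute constant $c$. Distinct such fractions differ by at least $p^{-2c}$. The eigenvalues of $\Omega$ lie in $[0.97^2,1.03^2]$, so the sample covariance matrix satisfies $\mathrm E\Frob{\hat\Sigma-\Omega^{-1}}^2=O(p^2/T)$. Let $T$ be a large multiple of $p^{4c+2}$. With probability at least $2/3$, every entry of $\hat\Sigma^{-1}$ is then within $p^{-2c}/3$ of the true one. Rounding recovers $\Omega$, which determines $W$.

For (b), suppose that such an algorithm exists, and take a formula with exactly one satisfying assignment. Place any chosen unknown in position $1$, and run the algorithm on the resulting $\Omega$. Since $x_1w_{10}>0.019$, the sign of the estimate of $w_{10}$ gives that unknown with probability at least $2/3$. Majority votes over $O(\log n)$ runs for each unknown give the whole assignment with probability at least $2/3$. \citet{valiant1986} proved that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one.
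\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
(i) If $\Omega(W_n)\to\Omega(W_0)$, then $(W_n)$ is bounded and all its limit points lie in $\cI(W_0)$. By Theorem~\ref{thm:main}(ii), the rows of $W_n$ outside $R$ converge to those of $W_0$. So for each $\epsilon>0$ there is a $\delta>0$ such that $\Frob{\Omega(W)-\Omega(W_0)}<\delta$ forces these rows to be within $\epsilon$ of their true values.

(ii) By (P2), the likelihood integrated over $f$ depends on $W$ only through $A\trans A$. On $\cI(W_0)$ the block $A_{RR}$ is invertible. Indeed, the true $A$ is invertible and block triangular, and \eqref{eq:peeled} covers the other points.

On the open set where $A_{RR}$ is invertible we use coordinates $(x,z)$. Here $x$ lists the off-diagonal entries of $B=A_{RR}$. The vector $z$ lists the entries of $M=B^{-1}A_{RR^c}$ and the off-diagonal entries of the rows outside $R$. This change of variables is a diffeomorphism. Put $\phi(x)=B\trans B$, and let $\bar A$ consist of the rows outside $R$. Then
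\[
A\trans A=(I,M)\trans\phi(x)\,(I,M)+\bar A\trans\bar A .
\]
So the integrated likelihood has the form $\ell(\phi(x),z)$. Let $(x_0,z_0)$ correspond to $W_0$.

The kernel of $\phi'(x_0)$ consists of the perturbations $KB$ with $K\in\ker J_B$. By Lemma~\ref{lem:first}, its dimension is $m=r(r-3)/2$. Since $r(r-1)-m=r(r+1)/2$, the map $\phi$ into the symmetric matrices is a submersion at $x_0$. None of the sets and constants below depends on $\ell$.

Let $r\ge4$. Near $x_0$ we may replace $x$ by coordinates $(\phi,y)$, with $y\in\RR^m$ and $y(x_0)=0$. By (P1), the prior density of $(\phi,y,z)$ lies between two positive constants on a small product neighborhood of the truth. The likelihood does not depend on $y$. Conditionally on this neighborhood, the posterior density of $y$ is therefore bounded by a constant. For small $\epsilon$, the ball $\Frob{W-W_0}\le\epsilon$ lies in the neighborhood and has $\Vert y\Vert=O(\epsilon)$. Its posterior probability is at most $C\epsilon^m$, which is below $1/2$ if $\epsilon_0$ is small.

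Let $r=3$. Choose an open neighborhood $U$ of $x_0$ on which $\phi$ is injective, $|\det\phi'|$ is bounded away from zero, and $B$ is invertible with an unbalanced three-cycle. Put $V=\phi^{-1}(\phi(U))\setminus U$. By Lemma~\ref{lem:first}, each $x\in U$ has a partner $x'\ne x$ with $\phi(x')=\phi(x)$. The partner lies outside $U$, so $\phi(V)=\phi(U)$. The area formula for the smooth map $\phi$ gives, for every $z$,
\begin{align*}
\int_V\ell(\phi(x),z)\,|\det\phi'(x)|\,dx
&=\int\ell(g,z)\,\#\{x\in V:\phi(x)=g\}\,dg\\
&\ge\int_{\phi(U)}\ell(g,z)\,dg
=\int_U\ell(\phi(x),z)\,|\det\phi'(x)|\,dx .
\end{align*}
The map $\phi$ is proper. After shrinking $U$ and choosing a small neighborhood $\mathcal Z$ of $z_0$, the set $(U\cup V)\times\mathcal Z$ lies as close as we wish to the compact set $\phi^{-1}(\phi(x_0))\times\{z_0\}\subset\cI(W_0)$. There the prior density lies between two positive constants, and $|\det\phi'|$ is bounded above. Integrating over $z$ gives
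\[
\Pi(V\times\mathcal Z\mid Y)\ge c'\,\Pi(U\times\mathcal Z\mid Y)
\]
for a constant $c'>0$. The two sets are disjoint, so $\Pi(U\times\mathcal Z\mid Y)\le1/(1+c')$. Since $U\times\mathcal Z$ contains a ball around $W_0$, the bound follows with $C=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Avakov(1985)]{avakov1985}
E.~R. Avakov. Extremum conditions for smooth problems with equality-type constraints. \emph{USSR Computational Mathematics and Mathematical Physics}, 25:24--32, 1985.

\bibitem[Belouchrani et~al.(1997)]{belouchrani1997}
A.~Belouchrani, K.~Abed-Meraim, J.-F. Cardoso, and E.~Moulines. A blind source separation technique using second-order statistics. \emph{IEEE Transactions on Signal Processing}, 45:434--444, 1997.

\bibitem[Boushehrian et~al.(2026)]{boushehrian2026}
A.~Boushehrian, S.~Salehkaleybar, and N.~Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.

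\bibitem[D\"orfler et~al.(2024)]{dorfler2024}
J.~D\"orfler, B.~van~der Zander, M.~Bl\"aser, and M.~Li\'skiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

\bibitem[Drton et~al.(2023)]{drton2023}
M.~Drton, B.~Hollering, and J.~Wu. Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821, 2023.

\bibitem[Fan and Hoffman(1955)]{fan1955}
K.~Fan and A.~J. Hoffman. Some metric inequalities in the space of matrices. \emph{Proceedings of the American Mathematical Society}, 6:111--116, 1955.

\bibitem[Fickus et~al.(2014)]{fickus2014}
M.~Fickus, D.~G. Mixon, A.~A. Nelson, and Y.~Wang. Phase retrieval from very few measurements. \emph{Linear Algebra and its Applications}, 449:475--499, 2014.

\bibitem[Francis et~al.(2025)]{francis2025}
N.~Francis, P.~R. Hansen, and C.~Tong. Principled identification of structural dynamic models. arXiv:2512.17005, 2025.

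\bibitem[Horn(1954)]{horn1954}
A.~Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{American Journal of Mathematics}, 76:620--630, 1954.

\bibitem[H\"utter and Rigollet(2020)]{hutter2020}
J.-C. H\"utter and P.~Rigollet. Estimation rates for sparse linear cyclic causal models. In \emph{Uncertainty in Artificial Intelligence}, 2020. arXiv:1906.03371.

\bibitem[Kolmogorov(1936)]{kolmogorov1936}
A.~N. Kolmogorov. Zur Theorie der Markoffschen Ketten. \emph{Mathematische Annalen}, 112:155--160, 1936.

\bibitem[Loh and B\"uhlmann(2014)]{loh2014}
P.-L. Loh and P.~B\"uhlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{Journal of Machine Learning Research}, 15:3065--3105, 2014.

\bibitem[Milnor(1965)]{milnor1965}
J.~W. Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\bibitem[Neumann-Lara(1982)]{neumann1982}
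V.~Neumann-Lara. The dichromatic number of a digraph. \emph{Journal of Combinatorial Theory, Series B}, 33:265--270, 1982.

\bibitem[Parter and Youngs(1962)]{parter1962}
S.~V. Parter and J.~W.~T. Youngs. The symmetrization of matrices by diagonal matrices. \emph{Journal of Mathematical Analysis and Applications}, 4:102--110, 1962.

\bibitem[Peters and B\"uhlmann(2014)]{peters2014}
J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101:219--228, 2014.

\bibitem[Roy et~al.(2025)]{roy2025}
A.~Roy, A.~Roy, and S.~Ghosal. Bayesian inference for high-dimensional time series with a stationary directed acyclic graphical structure. arXiv:2503.23563, 2025.

\bibitem[Rubio-Ram\'irez et~al.(2010)]{rubio2010}
J.~F. Rubio-Ram\'irez, D.~F. Waggoner, and T.~Zha. Structural vector autoregressions: theory of identification and algorithms for inference. \emph{Review of Economic Studies}, 77:665--696, 2010.

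\bibitem[Seyedi HasanAbadi et~al.(2026)]{seyedi2026}
S.~Seyedi HasanAbadi, F.~Arab, E.~Nozari, and A.~Ghassami. Causal discovery in structural VAR models under equal noise variance. arXiv:2605.21846, 2026.

\bibitem[Valiant and Vazirani(1986)]{valiant1986}
L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.

\end{thebibliography}

\end{document}
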